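# Regions of solutions of variational problems with constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We maximize $\int_0^T f(x,\varphi)\,dt$ subject to $\dot x=g(x,\varphi)$, $x(0)=c$ and $0\le\varphi^j\le1$, where $x$ is a vector, $g$ is affine in $\varphi$ and $f$ is strictly concave in $\varphi$. With analytic data and one control, a solution has at most countably many junctions. With two controls and 27 state variables, there is one polynomial problem in which any closed subset of $[0,T]$ containing both end points is, for suitable $c$, exactly the set where the unique solution lies on the boundary. For a convex allocation problem with $k$ activities, the sharp bound on the number of intervals is a Davenport–Schinzel number.*

## § 1. Introduction.

We consider the problem of maximizing

$$\int_0^T f(x,\varphi)\,dt, \tag{1.1}$$

where $x(t)\in\mathbb R^n$ and the measurable control $\varphi(t)\in\mathbb R^m$ are subject to

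$$\dot x=g(x,\varphi),\qquad x(0)=c,\qquad 0\le\varphi^j\le1\quad(j=1,\dots,m). \tag{1.2}$$

This is the problem of Bellman, Fleming and Widder [1, § 10]. For $n=m=1$ they proved that solutions are continuous in the strictly concave case, and they bounded the number of intervals of a solution in the convex case. They asked under what conditions a solution in the strictly concave case consists of finitely many regions [1, § 6].

If the data are merely smooth, any pattern of regions can be written into the integrand. The question is therefore one about analytic data. We treat it for systems, with $g$ affine and $f$ strictly concave in $\varphi$, and find that the answer changes between one control and two.

- For $m=1$ and analytic data, the junctions between regions are at most countable (Theorem (6.1)).
- For $m=2$ and $n=27$, a single polynomial problem with affine dynamics produces every closed subset of $[0,1]$ containing $0$ and $1$ as the set where $\varphi^1=0$. Only the initial state varies, and the solution is unique (Theorem (5.1)).
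- For $m=26$, a single problem of the same kind produces every pattern of regions of $\varphi^1$ compatible with continuity, including the sign of its switching function (Theorem (5.3)).

In Section 7 we turn to the convex allocation problem of [1, Example 4]. We show that the bound of [1, Theorem (6.6)] is attained, and find its exact form for $k$ activities.

When the data are analytic and $f_{\varphi\varphi}$ is negative definite, the number of regions is finite by the theorem of Pang and Shen [9] on strongly regular systems; see also Sussmann [13]. Our examples show that strict concavity cannot replace definiteness. Without strict concavity, switchings can accumulate (Fuller [8]), though only in finitely iterated fashion for generic single-input time-optimal problems (Boarotto and Sigalotti [2]). For general analytic systems, Sussmann [14] obtains an optimal control that is analytic on an open dense set. Davie [7] prescribes singular sets of minimizers, but with a smooth integrand that depends on the set. We know of no earlier analytic, strictly concave problem whose unique solution has uncountably many junctions.

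## § 2. Continuity of Solutions.

In Sections 2–6 we assume:

(2.1) *$f$ and $g$ are in $C^{(2)}$. For every $x$, $g$ is affine in $\varphi$ and $f$ is strictly concave in $\varphi$ on the cube $[0,1]^m$.*

Given a solution, define $\lambda$ and the switching functions $H_j$ by

$$\dot\lambda=-f_x-g_x'\lambda,\qquad \lambda(T)=0,\qquad H_j=f_{\varphi^j}+(g_{\varphi^j},\lambda).$$

By [1, Theorem (10.7)], or the maximum principle [5], we have almost everywhere $H_j\le0$, $H_j=0$ or $H_j\ge0$ according as $\varphi^j=0$, $0<\varphi^j<1$ or $\varphi^j=1$. Under (2.1) this says that $\varphi(t)$ is the unique maximizer of $f(x(t),\cdot)+(\lambda(t),g(x(t),\cdot))$ on the cube. The maximizer depends continuously on $(x,\lambda)$. We may therefore take $\varphi$ continuous, and the conditions then hold for all $t$.

The *regions* of $\varphi^j$ are described by the sets

$$K_0=\{\varphi^j=0\},\quad K_1=\{\varphi^j=1\},\quad U_0=\{H_j<0\},\quad U_1=\{H_j>0\}.$$

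They satisfy:

(2.2) *$K_0$ and $K_1$ are disjoint and closed, and $U_0\subset K_0$, $U_1\subset K_1$ are open in $[0,T]$.*

A *junction* is a boundary point, relative to $[0,T]$, of one of these four sets.

## § 3. A Test for Closed Sets.

We first encode a compact plane set in five real numbers. Reading a sequence from a real number along lacunary times is a familiar device; compare the universal formulae and equations of Boshernitzan [3] and of Bournez and Pouly [4].

In Sections 3 and 4, the constants implied by $O$ and $\asymp$, and those denoted by $C$, are absolute. For $\theta\in\mathbb R^2$ put

$$q=s\Big[(\theta_1-v_1)^2+(\theta_2-v_2)^2-30v_3+s^4(1-v_5)\Big]+s^{10}(1-v_4). \tag{3.1}$$

We write $q(\theta,s)$ for its value when $v_i=\cos\gamma_is$.

(3.2) **LEMMA.** – *Let $\Theta\subset[0,1]^2$ be compact and non-empty. There are $\gamma_1,\dots,\gamma_5\in[\frac12,40]$, at mutual distances at least $1$, such that:*

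(a) *$q(\theta,s)\ge-C$ for $\theta\in\Theta$ and $s\ge0$;*

(b) *if $\theta(s)$ tends to a point of $[0,1]^2\setminus\Theta$ as $s\to\infty$, then $q(\theta(s),s)$ is unbounded below.*

PROOF: Let $n_k=2^{3^k}$ for $k\ge1$, and put

$$\beta=\sum_k 1/n_k,\qquad \gamma_4=2\pi,\qquad \gamma_5=2\pi\beta,\qquad S(l)=l^4(1-\cos2\pi\beta l).$$

Write $\|\cdot\|$ for distance to the nearest integer, so that $8\|y\|^2\le1-\cos2\pi y\le2\pi^2\|y\|^2$. The number $\beta$ exceeds an odd multiple of $1/n_k$ by an amount between $n_k^{-3}$ and $1.001\,n_k^{-3}$. Hence $S(n_k)<20$.

We claim that $l^2\|\beta l\|\ge4$, and so $S(l)\ge128$, for every integer $l$ with $n_k<l<n_{k+1}$, $k\ge2$. There are three cases.

- If $l\le n_k^2/4$ and $n_k\nmid l$, then $\|\beta l\|\ge1/(2n_k)$.
- If $l\le n_k^2/4$ and $n_k\mid l$, then $l^2\|\beta l\|\ge(l/n_k)^3\ge8$.
- If $l>n_k^2/4$, the first estimate applies with $k+1$ in place of $k$, and gives $l^2\|\beta l\|\ge n_k/32$.

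This proves the claim.

Next, for any sequence $\eta_k\in[-1,1]$ there is $\gamma\in[0,1]$ with

$$|\cos\gamma n_k-\eta_k|\le\varepsilon_k=4\pi n_k^{-2}\qquad(k\ge1). \tag{3.3}$$

Indeed, take $\gamma=\sum\delta_j/n_j$, choosing $\delta_k\in[0,2\pi)$ successively so that $\cos\big(n_k\sum_{j\le k}\delta_j/n_j\big)=\eta_k$. Adding a multiple of $2\pi$ preserves (3.3), so we may take $\gamma_i\in[4\pi i,4\pi i+1]$ for $i=1,2,3$.

Choose $\gamma_1,\gamma_2$ so that the points $p_k=(\cos\gamma_1n_k,\cos\gamma_2n_k)$ cluster at every point of $[0,1]^2$. Let $d_k$ be the distance from $p_k$ to $\Theta$. Choose $\gamma_3$ by (3.3) with

$$\eta_k=\frac{S(n_k)+d_k^2}{30}-\varepsilon_k\in[-1,1].$$

Then

$$0\le \frac{q(\theta,n_k)}{n_k}-\big(|\theta-p_k|^2-d_k^2\big)\le60\varepsilon_k. \tag{3.4}$$

A subsequence with $p_k\to\lim\theta(s)$ gives (b).

If $\theta\in\Theta$, then (3.4) and the claim give $q(\theta,l)\ge0$ for all integers $l\ge n_2$. Hence $q\ge-C$ at all non-negative integers. For $s\ge1$ the first term of (3.1) has derivative $O(s^5)$, so

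$$q(\theta,s)\ge-C-Cs^5\|s\|+8s^{10}\|s\|^2.$$

The right side is bounded below. Since $q$ is bounded for $0\le s\le1$, (a) follows. ∎

## § 4. A Differential Equation with Prescribed Zeros.

Let $K\subset[0,1]$ be closed and contain $0$ and $1$. The components of its complement are called *gaps*. As in Rubel's universal equation [11], we join arcs at points where an algebraic differential equation degenerates. Here, however, one additional inequality restricts the possible arcs to the gaps of $K$.

(4.1) **LEMMA.** – *There exist polynomials $h,P$ in $(t,\kappa,\zeta,\dot\zeta,\dots,\zeta^{(17)})$, where $\kappa\in\mathbb R^6$, an integer $\nu\ge1$ and a constant $B$ with the following property. For every $K$ there are $\kappa$ and $\zeta^*\in C^{(18)}[0,1]$ such that:*

(a) *On $K$, the function $\zeta^*$ and its first 18 derivatives vanish, and so do $h$ and $P$ evaluated along $\zeta^*$.*

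(b) *Off $K$, the function $\zeta=\zeta^*$ satisfies*

$$\zeta>0,\qquad |\zeta^{(18)}|<B,\qquad h\,\zeta^{(18)}=P,\qquad \zeta^{2\nu}+(\zeta^{(18)})^{2\nu}<h<B.$$

(c) *Suppose $\zeta^{(17)}$ is Lipschitz and $\zeta(0)=\zeta(1)=0$. Suppose that on the set $\{\zeta\ne0\}$ we have $h>0$ everywhere and $h\zeta^{(18)}=P$ almost everywhere. Then each component of this set is a gap, on which $\zeta=\zeta^*$.*

PROOF: Let $\Theta$ consist of the diagonal of $[0,1]^2$ and the pairs $(a,b)$, $a<b$, of end points of gaps. It is compact, because only finitely many gaps exceed any given positive length. Take $\gamma_1,\dots,\gamma_5$ from (3.2). Let $\kappa$ consist of these five numbers and the reciprocal of $\prod\gamma_i\prod_{i<j}(\gamma_i^2-\gamma_j^2)$. Then $\kappa=O(1)$.

*Step 1. The function $\zeta^*$.* For a gap $(a,b)$ of length $\ell$, put

$$\Phi(s)=A\Big[6+as+s^3+\sum_{i=1}^5\cos\gamma_is\Big],\qquad\text{with $A$ fixed by }\int_0^\infty\frac{ds}{\Phi(s)}=\ell. \tag{4.2}$$

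Define $s$, $r$ and $\zeta^*$ on the gap by

$$\dot s=\Phi(s),\quad s(a)=0;\qquad \ddot r=-\exp\int_a^ts\,dt,\quad r(a)=r(b)=0;\qquad\zeta^*=r^{74}. \tag{4.3}$$

The bracket in (4.2) is $\asymp1+s^3$ for $s\ge0$. Thus $s$ increases from $0$ to $\infty$, and

$$A\asymp\frac1\ell,\qquad t-a\asymp\frac{\ell s}{1+s},\qquad b-t\asymp\frac{\ell}{(1+s)^2},\qquad\int_a^ts\,dt=O(\min(s,1)).$$

Consequently

$$-\ddot r\asymp1,\qquad \dot r=O(\ell),\qquad r\asymp(t-a)(b-t)\asymp\frac{\ell^2s}{(1+s)^3}. \tag{4.4}$$

In particular $A$ and $1+s$ are $O(1/r)$. Since $d/dt=\Phi\,d/ds$, we have $s^{(j)}=O(r^{-4j})$ for $1\le j\le18$. Differentiating $\dddot r=s\ddot r$ gives $r^{(j)}/r=O(r^{-4j})$. Therefore

$$\zeta^{*(j)}=O(r^{74-4j})=O(r^2)\qquad(0\le j\le18). \tag{4.5}$$

Put $\zeta^*=0$ on $K$. As $r=O(\operatorname{dist}(t,K))$, the function $\zeta^*$ is in $C^{(18)}$ and its first 18 derivatives vanish on $K$.

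*Step 2. The equation.* We now recover the ingredients of (4.2) from the derivatives of an arbitrary function $\zeta\ne0$. With $r=|\zeta|^{1/74}$, the ratios $R_j=r^{(j)}/r$ are given by

$$R_1=\frac{\dot\zeta}{74\zeta},\qquad R_{j+1}=\dot R_j+R_1R_j.$$

Put

$$s=R_3/R_2,\qquad\Phi=\dot s,\qquad D=\frac1{\dot s}\frac d{dt},$$

and consider the equation

$$D^4\prod_{i=1}^5(D^2+\gamma_i^2)\,\Phi=0. \tag{4.6}$$

It says that, as a function of $s$,

$$\Phi=A_0+A_1s+A_2s^2+As^3+\sum e_i(s),\qquad D^2e_i=-\gamma_i^2e_i.$$

Here

$$e_i=\frac{D^4}{\gamma_i^4}\prod_{j\ne i}\frac{D^2+\gamma_j^2}{\gamma_j^2-\gamma_i^2}\,\Phi.$$

Thus $e_i$ and $De_i$ are given by fixed polynomials in $\kappa,\Phi,\dots,D^{13}\Phi$. Taylor's formula for the cubic $\Phi-\sum e_i$ then gives $A_0,A_1,A_2,A$ as fixed polynomials in these quantities and $s$. Since $D^j\Phi$ involves derivatives of $\zeta$ up to order $j+4$, all these expressions are rational functions of $\kappa,\zeta,\dots,\zeta^{(17)}$. We regard them as such, and define

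$$a=A_1/A,\qquad v_i=e_i/A,\qquad v_i'=De_i/A.$$

Call an expression *regular* if it is a polynomial in $t,\kappa,\zeta,\dots,\zeta^{(17)}$ and the reciprocals of $\zeta,R_2,\dot s,A$. All the expressions just defined are regular. Equation (4.6) is linear in $\zeta^{(18)}$, with coefficient $(74\zeta R_2\dot s^{14})^{-1}$. It is therefore equivalent to $\zeta^{(18)}=\Omega$ with $\Omega$ regular.

For a large fixed integer $p$, the expressions

$$\Delta_1=\zeta,\qquad\Delta_2=\zeta^2R_2,\qquad\Delta_3=(\Delta_1\Delta_2)^p\dot s,\qquad\Delta_4=(\Delta_1\Delta_2\Delta_3)^pA$$

are polynomials. Let $\Delta$ be their product. Every regular expression is a polynomial divided by a power of $\Delta$.

*Step 3. The inequality.* Define the regular expressions

$$\begin{aligned}\Pi={}&(t-a)^2+(A_0/A-6)^2+(A_2/A)^2+\sum_i\big[(v_i-1)^2+v_i'^2\big]\\&+(\zeta R_2^{74}-1)^2+s^4(R_1/A)^2,\\[2pt] Q={}&s(1+s^8)(q+\Lambda)-\Pi,\end{aligned}$$

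where $q$ is (3.1) with $\theta=(a,t)$, and $\Lambda$ is a constant.

Along $\zeta^*$ in a gap, $s$, $A$ and $a$ have the meanings of Step 1, and $v_i=\cos\gamma_is$. By (4.4) the last term of $\Pi$ is $O(s^2(1+s)^6)$. The other terms are $O(s)$. Hence $\Pi\le Cs(1+s^8)$. Also $q\ge-C$, by (3.2a) and the estimate $s(b-t)=O(1)$. We can therefore fix an absolute $\Lambda$ so that

$$Q\ge s\ge r/C.$$

Now $\Delta$ is a monomial in $\zeta,R_2,\dot s,A$, and the last three have modulus at least $1/C$ along $\zeta^*$. Thus $|\Delta|$ is bounded below by a fixed power of $r$, up to an absolute factor.

Fix an even integer $e$ so large that $\Delta^eQ$ and $\Delta^eQ\Omega$ are polynomials divisible by $\Delta$. Put

$$h=\Gamma\Delta^eQ,\qquad P=h\Omega,$$

with a constant $\Gamma>0$. In every gap $h\ge\Gamma r^E/C$, where $E$ is absolute. Choose $\nu$ with $4\nu\ge E$. By (4.5), an absolute choice of $\Gamma$ gives $h>\zeta^{2\nu}+(\zeta^{(18)})^{2\nu}$ along $\zeta^*$.

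The arguments of $h$ and the derivative $\zeta^{*(18)}$ are $O(1)$, so (b) holds for a suitable $B$. Since $\zeta$ divides $h$ and $P$, (a) holds too.

*Step 4. Proof of* (c). Let $I$ be a component of $\{\zeta\ne0\}$. On $I$ we have $\Delta\ne0$ and $Q>0$, and $\zeta$ is a smooth solution of (4.6). Thus $s$ is strictly monotone, $A_0,A_1,A_2,A$ are constant, and the $v_i$ are sinusoids in $s$. Moreover

$$0\le\Pi<s(1+s^8)(q+\Lambda), \tag{4.7}$$

so neither $s$ nor $q+\Lambda$ vanishes on $I$.

At each end of $I$ we have $r\to0$, so $R_1=\dot r/r$ is unbounded there. If $s$ had a finite non-zero limit at that end, $\Pi$ would be unbounded while the right side of (4.7) stayed bounded. Hence $s\to0$ at one end and $|s|\to\infty$ at the other.

At the first end, (4.7) gives $\Pi\to0$. It follows that this end is $t=a$, and that

$$A_0=6A,\qquad A_2=0,\qquad v_i=\cos\gamma_is.$$

Since $\zeta R_2^{74}=(\operatorname{sgn}\zeta)\,\ddot r^{74}$, it also follows that $\zeta>0$ and that $|\ddot r|\to1$ as $t\to a$.

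By (3.1), $q+\Lambda>0$ when $s-\frac12$ is an integer of large modulus. Thus $q+\Lambda>0$ throughout $I$, and (4.7) gives $s>0$.

Let $b$ be the other end of $I$. As $s\to\infty$ we have $(a,t)\to(a,b)$ and $q>-\Lambda$. By (3.2b), $(a,b)\in\Theta$. Since $a\ne b$, we conclude that $a<b$ and that $I$ is a gap.

Now $\int_0^\infty ds/\Phi=b-a$, so $\Phi$ and $s$ are those of Step 1. Finally $\dddot r=s\ddot r$, $|\ddot r(a+)|=1$, and $r$ is positive with limit $0$ at both ends. These conditions force (4.3), so $\zeta=\zeta^*$ on $I$. ∎

## § 5. Solutions with Prescribed Regions.

The obvious penalty $(h\zeta^{(18)}-P)^2$ is not strictly convex in $\zeta^{(18)}$ where $h=0$. A second control repairs this. Its lower bound also enforces the inequality needed in (4.1c).

(5.1) **THEOREM.** – *There is a problem* (1.1)–(1.2) *satisfying* (2.1), *with $T=1$, $n=27$, $m=2$, $f$ a polynomial and $g$ affine in $(x,\varphi)$, that has the following property. For every closed $K\subset[0,1]$ containing $0$ and $1$, there is an initial state $c$ for which the problem has exactly one solution, and this solution satisfies*

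$$\varphi^1=0\ \text{ on }K,\qquad0<\varphi^1<1\ \text{ off }K,\qquad0<\varphi^2<1\ \text{ on }[0,1].$$

PROOF: The state variables are $t,\kappa,\zeta,\dots,\zeta^{(17)}$ and two scalars $\rho,\sigma$. With $u=B(2\varphi^2-1)$, the dynamics are

$$\dot t=1,\qquad\dot\kappa=0,\qquad\zeta^{(18)}=u,\qquad\dot\rho=\zeta,\qquad\dot\sigma=\varphi^1.$$

The variable $\sigma$ serves only to make $g$ one-to-one in $\varphi$. Let $C_1=2\nu(2\nu-1)B^{2\nu-2}$, and put

$$\begin{aligned}W&=B\varphi^1+u^{2\nu}+\zeta^{2\nu}-h,\\ L&=W^4+2C_1(1+h^2)(hu-P)^2,\\ f&=-L-2\rho\zeta-2\zeta\dot\zeta.\end{aligned}$$

We first show that, for any fixed state, $L$ is strictly convex on every segment in the square of controls. If $u$ is constant on the segment, then $W$ is affine and non-constant, and the assertion is clear. Otherwise parametrize the segment by $u$. Then $0\le W''\le C_1$ and $W\ge-|h|$. If $h\ne0$,

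$$L''=12W^2W'^2+4W^3W''+4C_1(1+h^2)h^2\ge4C_1h^2\big(1+h^2-|h|\big)>0.$$

If $h=0$, then $W$ is non-negative and strictly convex, hence so is $W^4$, while the second term of $L$ is constant. Thus (2.1) holds.

Given $K$, take $\kappa$ and $\zeta^*$ from (4.1). Let $\rho(0)=-\int_0^1\zeta^*dt$, and let the remaining state variables start at zero. For every admissible control,

$$\int_0^1f\,dt=\rho(0)^2-\rho(1)^2-\zeta(1)^2-\int_0^1L\,dt\le\rho(0)^2. \tag{5.2}$$

By (4.1a) and (4.1b), the control defined along $\zeta=\zeta^*$ by

$$u=\zeta^{(18)},\qquad B\varphi^1=h-u^{2\nu}-\zeta^{2\nu}$$

is admissible, has the stated regions, and gives equality in (5.2).

Conversely, equality requires $\rho(1)=\zeta(1)=0$ and $L=0$ almost everywhere. From $W=0$ and $\varphi^1\ge0$ we get $h\ge\zeta^{2\nu}$, which holds everywhere by continuity. Hence (4.1c) applies: $\zeta=\zeta^*$ on some of the gaps, and $\zeta=0$ elsewhere. Since $\rho(1)=0$, no gap is omitted. Thus $\zeta=\zeta^*$, and this determines both controls. ∎

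REMARK: If $K$ is a Cantor set of measure greater than $1-\varepsilon$, every point of $K$ is a junction, and $\varphi^1$ is analytic at none of them.

In this example $H_1$ vanishes identically. With more controls, its sign can be prescribed as well.

(5.3) **THEOREM.** – *There is a problem* (1.1)–(1.2) *satisfying* (2.1), *with $T=1$, $m=26$, $f$ a polynomial and $g$ affine in $(x,\varphi)$, that has the following property. For any sets $K_0,K_1,U_0,U_1\subset[0,1]$ satisfying* (2.2), *there is an initial state for which the solution is unique and the regions of $\varphi^1$ are exactly these sets.*

PROOF: Let $G$ be open in $[0,1]$. Take three copies of the problem in (5.1), with the following gaps.

- The gaps of the first are the components of $G\cap(0,1)$.
- The second has a single gap $(0,\delta)\subset G$ if $0\in G$, and none otherwise.
- The third has a single gap $(1-\delta,1)\subset G$ if $1\in G$, and none otherwise.

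Indexing the copies by subscripts, put

$$w=\zeta_1^2+\rho_2^2+(\rho_3-\rho_3(0))^2.$$

Constants such as $\rho_3(0)$ are carried as state variables with derivative zero. Then $w$ and $\dot w$ are fixed polynomials in the state, and $w\ge0$. Along the solutions, $w>0$ exactly on $G$.

Using twelve copies, construct $w_1,\dots,w_4$ for the open sets

$$[0,1]\setminus K_0,\qquad[0,1]\setminus K_1,\qquad U_0,\qquad U_1.$$

Along the solutions, $w_1+w_2>0$. Number the controls of these copies $3,\dots,26$. Add two controls $\varphi^1,\varphi^2$ and three state variables with

$$\dot\sigma=\varphi^1,\qquad\dot\chi=2\varphi^2-1,\qquad\dot\mu=0.$$

Let $f$ be the sum of the twelve integrands, minus

$$\big[2\varphi^2-1+\mu\chi^2(\dot w_1+\dot w_2)\big]^2+(\varphi^1-\mu\chi w_1)^2+\varphi^1w_3+(1-\varphi^1)w_4. \tag{5.4}$$

On the cube, (5.4) is non-negative and strictly convex in $(\varphi^1,\varphi^2)$, and it involves no other control. Thus (2.1) holds.

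Choose $\mu$ so large that $\chi^*=1/[\mu(w_1+w_2)]$, computed along the twelve solutions, satisfies $|\dot\chi^*|<1$. Let $\chi(0)=\chi^*(0)$. When all twelve copies follow their solutions, (5.4) vanishes almost everywhere if and only if

$$\chi=\chi^*,\qquad\varphi^1=\frac{w_1}{w_1+w_2}.$$

Here the last two terms of (5.4) vanish because $U_0\subset K_0$ and $U_1\subset K_1$. By (5.2), this is the unique solution of the combined problem.

It has $\varphi^1=0$ exactly on $K_0$, and $\varphi^1=1$ exactly on $K_1$. Since neither $f$ nor $g$ contains $\sigma$, the multiplier of $\sigma$ is zero, and

$$H_1=f_{\varphi^1}=w_4-w_3.$$

This is negative exactly on $U_0$ and positive exactly on $U_1$. ∎

## § 6. The case $m=1$.

The number of controls in (5.1) cannot be lowered.

(6.1) **THEOREM.** – *Let $m=1$, let* (2.1) *hold, and let $f,g$ be real analytic near $\mathbb R^n\times[0,1]$. Then every solution has at most countably many junctions.*

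PROOF: The curve $p=(x,\lambda)$ satisfies an analytic system $\dot p=X(p,\varphi)$. Put $\omega(p)=f_\varphi(x,0)+(g_\varphi,\lambda)$. By Section 2,

$$K_0=\{\omega(p(t))\le0\},\qquad U_0=\{\omega(p(t))<0\}.$$

Let $J=\partial K_0\cup\partial U_0$. At each point of $J$ we have $\varphi=0$ and $\omega(p(t))=0$, but $\omega(p(t))$ does not vanish on a whole neighborhood. It suffices to prove that $J$ is countable, since we may then replace $\varphi$ by $1-\varphi$.

Suppose $J$ is uncountable. Being closed, it contains a non-empty perfect set $F$. In the spirit of the stratification arguments of [14], consider the analytic submanifolds $S$ that contain $p(F\cap I)$ for some open interval $I\subset(0,T)$ meeting $F$, and choose one of least dimension. After shrinking $I$ and $S$, the arc $p(I)$ lies in a product of balls with analytic coordinates $(\xi,\eta)$, and $S=\{\eta=0\}$.

We claim that *an analytic function on $S$ vanishing on $p(F\cap I)$ vanishes identically*. If not, take a derivative of least order that is non-zero somewhere on $p(F\cap I)$. Some derivative of order one less vanishes on $p(F\cap I)$ and has non-zero gradient at that point. Its zero set is locally a submanifold of smaller dimension, which is a contradiction. In particular $\omega=0$ on $S$.

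Along the solution we can write

$$\dot\eta=M(t)\eta+Z(\xi,\varphi),$$

with $M$ continuous and $Z$ analytic. We show that $Z=0$ on an interval $[t_1,t_2]\subset I$ whose ends lie in $F$ and whose interior meets $F$.

This is clear if $Z\equiv0$. Otherwise $Z=\varphi^kZ_1(\xi,\varphi)$ for an integer power $k\ge0$, with $Z_1(\cdot,0)\not\equiv0$. By the claim, there is $t_0\in F\cap I$ with $e=Z_1(\xi(t_0),0)\ne0$. Let $Y$ be the fundamental matrix of $\dot\eta=M\eta$ that equals the identity at $t_0$. Then

$$\frac d{dt}(e,Y^{-1}\eta)=\varphi^k\,(e,Y^{-1}Z_1),$$

and the last factor is positive near $t_0$. Take $t_1<t_2$ in $F$ near $t_0$, with a point of $F$ between them. Since $\eta(t_1)=\eta(t_2)=0$ and $\varphi\ge0$, integration gives $\varphi^k=0$ on $[t_1,t_2]$, as required.

On this interval $\dot\eta=M\eta$, so $\eta=0$ and $\omega(p(t))=0$. This is impossible, because its interior contains a point of $J$. ∎

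## § 7. The Convex Case.

Consider the allocation of a resource $x$ among $k\ge2$ activities:

$$\max\int_0^T\sum_iF_i(y_i)\,dt,\qquad\dot x=-\sum_ia_iy_i,\qquad x(0)=c>0,\qquad y_i\ge0,\qquad\sum_iy_i=x. \tag{7.1}$$

The $a_i$ are distinct and positive. The $F_i$ are convex and in $C^{(2)}$, with $F_i(0)=0$. Put

$$A_{ij}=\frac{a_jF_i-a_iF_j}{a_j-a_i}.$$

For $k=2$ this is [1, Example 4], where a solution has at most $N+2$ intervals if $A_{12}'$ has $N$ zeros.

Let $DS_s(k)$ be the greatest length of a sequence on $k$ symbols that has no two adjacent terms equal and no alternating subsequence $i,j,i,j,\dots$ of length $s+2$. Davenport and Schinzel [6] introduced these sequences to count the pieces of an envelope. It is standard that they are realized by functions crossing at most $s$ times in pairs [12]. We need more, namely that the derivatives cross at most $s-1$ times.

(7.2) **THEOREM.** – *Suppose each $A_{ij}'$ has at most $N$ zeros in $(0,c)$. Then* (7.1) *has a solution. Every solution consists of at most $DS_{N+1}(k)$ intervals, on each of which one activity receives all of $x$ almost everywhere. For all $k\ge2$ and $N\ge0$, this number is attained by the unique solution of such a problem with polynomial $F_i$.*

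PROOF: Put $\varphi_i=y_i/x$. By convexity, $F_i(y_i)\le\varphi_iF_i(x)$. As in [1], we first consider the linearized problem with integrand $\sum\varphi_iF_i(x)$. It has a solution by Filippov's existence theorem [5].

For each solution, the maximum principle [5] gives a function $\lambda$ and a constant $E$ such that, almost everywhere,

$$F_i(x)-\lambda a_ix\le E,\qquad\text{with equality if }\varphi_i>0.$$

Thus only activities maximizing $\psi_i=(F_i-E)/a_i$ are used. By Rolle's theorem,

$$\psi_i-\psi_j=(a_i^{-1}-a_j^{-1})(A_{ij}-E)$$

has at most $N+1$ zeros in $(0,c]$. As $x$ is strictly decreasing, the solution uses one activity at a time, and no pair of activities forms an alternation of length $N+3$. Such a control has the same return in both problems. Hence the two problems have the same solutions, and the upper bound follows.

For sharpness, let $u_1,\dots,u_M$ be a longest sequence of the kind above, so that $M=DS_{N+1}(k)$. All $k$ symbols occur in it. At step $l$, rank the symbols from $1$ to $k$ as follows.

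- Those absent from $u_1,\dots,u_l$ rank highest, a later first occurrence giving a higher rank.
- The others are ranked by their last occurrence in $u_1,\dots,u_l$, a later one giving a higher rank.

Suppose $i$ first occurs before $j$. The subsequence formed by these two symbols has at most $N+2$ runs. The symbol $j$ outranks $i$ until the third run begins, and their order changes once with each run from then on. So the order changes at most $N$ times.

Define continuous functions $p_i$ on $[-M,M]$ whose slope on $[l-1,l]$ is $m_l$ times the rank of $i$ at step $l$. The slopes of step 1 are also used on $[-M,0]$. We choose the numbers $m_l>0$ and the additive constants successively.

- If $u_l$ has occurred before, take $m_l$ so large that $p_{u_l}(l)>p_i(l)$ for every other symbol $i$ that has occurred.
- If $u_l$ is new, take $m_l=1$. Fix its additive constant so that $p_{u_l}(l)$ exceeds by $\frac12$ the largest value $p_i(l)$ among earlier symbols. For $l=1$ any constant will do.

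In the second case, let $i$ be an earlier symbol attaining that largest value. Then $p_{u_l}-p_i$ increases up to $l$, and gains at least $1$ on $[l-1,l]$. It is therefore negative at all earlier integers. Thus no symbol is maximal at an integer before its first occurrence, and $u_l$ is the unique maximizer of $p_i(l)$ for every $l$.

Smooth the jumps of the slopes on very short intervals. For all $i$, use the same $C^{(1)}$ convex combination of the old and new slopes, with a weight whose derivative is positive inside the transition. Each $p_i'-p_j'$ then has at most $N$ zeros, all simple and interior. This property and the strict maxima survive a close $C^{(2)}$ approximation by polynomials.

Map $[-M,M]$ increasingly and affinely onto $[0,2]$, and perturb the constants so that the $p_i(0)$ are distinct. Now $\max_ip_i$ has at least $M$ pieces on $[1,2]$.

Let $d\ge2$ bound the degrees of the $p_i$. For small $\varepsilon>0$ set $c=2$ and

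$$a_i=\frac1{1-\varepsilon p_i(0)},\qquad F_i=a_i\big[x+x^2+\dots+x^d+\varepsilon(p_i-p_i(0))\big].$$

The coefficients of $x,\dots,x^d$ in $F_i$ are positive, so $F_i$ is convex for $x\ge0$. Each $A_{ij}'$ is a non-zero multiple of $p_i'-p_j'$. With $E=1$,

$$\psi_i=x+\dots+x^d-1+\varepsilon p_i.$$

Hence $\Psi=\max_i\psi_i$ is increasing and has a zero $x_*\in(0,1)$.

Every admissible control satisfies

$$\sum F_i(y_i)-1\le\sum\varphi_ia_i\psi_i(x)\le-\Psi(x)\frac{\dot x}x.$$

Its return is therefore at most $T+\int_{x_*}^2\Psi(x)\,dx/x$. Consider the policy that always uses an activity maximizing $p_i(x)$, and let $T$ be the time it takes to reach $x_*$. This policy attains the bound, and equality forces it almost everywhere. It passes through $[1,2]$, so it has at least $M$ intervals. ∎

REMARK: Since $DS_{N+1}(2)=N+2$, the bound of [1, Theorem (6.6)] is sharp. By the results collected in [10, Theorem 1.2], the bound in (7.2) for $N=0,1,2,3$ is respectively

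$$k,\qquad2k-1,\qquad2k\alpha(k)+O(k),\qquad\Theta(k2^{\alpha(k)}),$$

where $\alpha$ is the inverse Ackermann function. Once $N\ge2$, no bound linear in the number of activities holds.
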